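\documentclass[a4paper, 12pt]{article}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, fullpage}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}

\newcommand{\X}{\mathcal{X}}

\title{A short proof that the EM iterates for a mixing density converge to the nonparametric MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A mixing density can be estimated by repeatedly averaging its single-observation Bayes updates. Chae, Martin, and Walker showed that these iterates converge weakly to the nonparametric maximum likelihood estimator when the latter is unique. They take the essential step, convergence of the likelihood to its maximum, from the alternating minimization theory of Csisz\'ar and Tusn\'ady. We give a self-contained proof in which that step is one application of H\"older's inequality followed by Fatou's lemma. It needs no Kullback--Leibler divergence, no optimality conditions, and no approximation of the estimator by densities.

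\smallskip

\emph{Keywords and phrases:} EM algorithm; geometric mean; H\"older's inequality; mixture model; weak convergence.
\end{abstract}

\section{Introduction}
\label{S:intro}

Let $Y_1,\ldots,Y_n$ be observations from a mixture density
\[ f_P(y) = \int k(y \mid x) \, P(dx), \]
in which the kernel $k$ is given and the distribution $P$ on $\X$ is to be estimated. A nonparametric maximum likelihood estimator (MLE) is a maximizer $\hat P$, over all probability measures on $\X$, of
\[ L(P) = \prod_{i=1}^n f_P(Y_i). \]
Because $\hat P$ is typically discrete \citep{lindsay}, \citet{cmw} estimate a mixing density by starting the EM algorithm at a smooth $P_0$ and stopping it early. Their main theorem, Proposition~2 of that paper, says that the iterates $P_t$ converge weakly to $\hat P$. Its proof is a compactness argument built on the limit
\begin{equation}
\label{eq:limit}
L(P_t) \to L(\hat P), \quad t \to \infty,
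\end{equation}
which is quoted from \citet{ct}. Nearly all of the difficulty lies in \eqref{eq:limit}.

The established route to \eqref{eq:limit} bounds the log-likelihood gap at each step by the decrease of a Kullback--Leibler divergence, and then sums over the steps. For finite $\X$, where convergence goes back to \citet{cover} and \citet{vsk}, a very short version is given by \citet{zhao}, using the optimality conditions for $\hat P$. For mirror descent versions, see \citet{akl} and \citet{chuli}. When $\hat P$ is discrete and $P_0$ has a Lebesgue density, however, the divergence between them is infinite. One then proves the one-step inequality for comparison measures that need not be optimal, and approximates $\hat P$ by measures of finite divergence. \citet{gm} carry this out for a continuous-time analogue of the algorithm. The iteration on a continuum is also studied by \citet{pv}, who prove optimality of its cluster points in a non-sparse regime, and by \citet{chung}, whose text we have not been able to consult.

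Two other ideas are closer to the present argument. First, the update multiplies $P_t$ by a function. If the iterates are already known to converge, then the limiting multiplier cannot exceed one on the support of $P_0$, since the total mass would blow up; see \citet{vsk} and, for a related algorithm, \citet[][Theorem~2]{ywr}. Second, for finite-dimensional multiplicative algorithms, \citet{ccly} and \citet{lcl} telescope the product of the multipliers and use their log-convexity. This yields guarantees for the arithmetic average of the iterates.

In this paper, we combine these two ideas, but the average we take is the \emph{geometric mean of the fitted values} $f_{P_t}(Y_i)$. Since $L$ is a product, this average commutes with forming the likelihood, and so the conclusion applies to the iterates themselves. Moreover, the blow-up argument now needs only a convergent subsequence of a bounded sequence in $\mathbb{R}^n$. Section~\ref{S:proof} contains the complete proof, and Section~\ref{S:near} records a by-product concerning early stopping.

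\section{The algorithm and its convergence}
\label{S:proof}

\subsection{Definition}
\label{SS:definition}

Let $\X$ be a separable metric space, such as a subset of $\mathbb{R}^d$, and write $k_i(x) = k(Y_i \mid x)$. We assume throughout the two conditions of \citet{cmw}:
\begin{itemize}
\item[(A1)] each $k_i$ is continuous and strictly positive;
\item[(A2)] for each $\epsilon > 0$, all the $k_i$ are less than $\epsilon$ outside some compact $\X_0 \subset \X$.
\end{itemize}
Starting from a Borel probability measure $P_0$, the algorithm is
\begin{equation}
\label{eq:algorithm}
P_{t+1}(dx) = D_t(x) \, P_t(dx), \quad \text{where} \quad D_t = \frac1n \sum_{i=1}^n \frac{k_i}{f_{t,i}}, \quad f_{t,i} = \int k_i \, dP_t.
\end{equation}
When $P_0$ has a density, this is their iteration~(4). Since $\int D_t \, dP_t = 1$, each $P_t$ is a probability measure, and so
\begin{equation}
\label{eq:mass}
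\int D_0 D_1 \cdots D_{t-1} \, dP_0 = 1, \quad t \geq 1.
\end{equation}

The $k_i$ are bounded by (A1)--(A2). Multiplying them by a positive constant affects neither the iterates nor the maximizers of $L$, so we may assume that $k_i \leq 1$. We will use the arithmetic--geometric mean inequality in the following form: for a probability measure $Q$ and positive numbers $a_1,\ldots,a_n$,
\begin{equation}
\label{eq:amgm}
\frac1n \sum_{i=1}^n \frac{f_Q(Y_i)}{a_i} \leq 1 \quad \Longrightarrow \quad L(Q) \leq \prod_{i=1}^n a_i.
\end{equation}

Finally, let $S$ be the support of $P_0$. \citet{cmw} work with strictly positive initial densities, so that $S = \X$. We require only that $\hat P(S) = 1$. This requirement cannot be weakened: every $P_t$ is concentrated on the closed set $S$, and hence so is any weak limit.

\subsection{Illustration}
\label{SS:illustration}

The case $n=1$ shows why geometric means are the right thing to look at. If $g_t$ is the geometric mean of $f_{0,1},\ldots,f_{t-1,1}$, then \eqref{eq:mass} reads
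\[ \int (k_1 / g_t)^t \, dP_0 = 1. \]
Thus $g_t$ is the $L^t(P_0)$ norm of $k_1$. It tends to $\sup_S k_1$, the largest likelihood available on $S$. For general $n$, H\"older's inequality gives a one-sided version of this identity, and one side is all we need.

\subsection{Properties}
\label{SS:properties}

We begin with the classical ascent property \citep{dlr, cover}, which is also Proposition~1 in \citet{cmw}. A proof is included to keep the argument self-contained.

\begin{prop}
\label{prop:ascent}
The iterates \eqref{eq:algorithm} satisfy $L(P_t) \leq L(P_{t+1})$ for all $t \geq 0$.
\end{prop}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[ f_{t,i}^2 \leq \int k_i D_t \, dP_t \int \frac{k_i}{D_t} \, dP_t = f_{t+1,i} \int \frac{k_i}{D_t} \, dP_t. \]
Dividing by $f_{t,i} f_{t+1,i}$ and averaging over $i$ gives $n^{-1} \sum_i f_{t,i} / f_{t+1,i} \leq \int (D_t / D_t) \, dP_t = 1$. Now apply \eqref{eq:amgm}.
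\end{proof}

Next is the main theorem.

\begin{prop}
\label{prop:limit}
Assume {\rm (A1)--(A2)}. If $\hat P$ is the unique nonparametric MLE and $\hat P(S) = 1$, which is automatic when $S = \X$, then $P_t \to \hat P$ weakly.
\end{prop}

\begin{proof}
Put $c = L(P_0) > 0$. By Proposition~\ref{prop:ascent} and the normalization $k_i \leq 1$, we have $c \leq L(P_t) \leq f_{t,i} \leq 1$, and $L(P_t)$ increases to a limit $L_\infty$. For $t \geq 1$, the geometric means $g_{t,i} = (f_{0,i} \cdots f_{t-1,i})^{1/t}$ therefore lie in $[c,1]$ and satisfy
\begin{equation}
\label{eq:product}
\prod_{i=1}^n g_{t,i} = \{ L(P_0) \cdots L(P_{t-1}) \}^{1/t} \leq L(P_t) \leq L_\infty.
\end{equation}
H\"older's inequality for the sum over $i$, with $t$ factors and all exponents equal to $t$, gives
\begin{equation}
\label{eq:holder}
\frac1n \sum_{i=1}^n \frac{k_i}{g_{t,i}} = \frac1n \sum_{i=1}^n \prod_{s=0}^{t-1} \Bigl( \frac{k_i}{f_{s,i}} \Bigr)^{1/t} \leq (D_0 \cdots D_{t-1})^{1/t} \quad \text{on $\X$}.
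\end{equation}

Take a subsequence along which each $g_{t,i}$ has a limit $g_i \in [c,1]$. Along it, the left side of \eqref{eq:holder} tends to the continuous function $D = n^{-1} \sum_i k_i / g_i$, so $D_0 \cdots D_{t-1} \to \infty$ at every point of $\{D > 1\}$. By \eqref{eq:mass} and Fatou's lemma, this set is $P_0$-null. Being open, it is disjoint from $S$. Hence $\int D \, d\hat P \leq 1$, and \eqref{eq:amgm} and \eqref{eq:product} give
\[ L(\hat P) \leq \prod_{i=1}^n g_i \leq L_\infty. \]
As $\hat P$ maximizes $L$, this proves \eqref{eq:limit}.

For $\epsilon$ and $\X_0$ as in (A2), we have $P_{t+1}(\X_0^c) = \int_{\X_0^c} D_t \, dP_t \leq \epsilon / c$ for all $t \geq 0$, so $(P_t)_{t \geq 1}$ is tight. By Prokhorov's theorem \citep[][Theorem~5.1]{billingsley}, from any subsequence we can extract one that converges weakly to a probability measure $P^\star$. The $k_i$ are bounded and continuous, so $L(P^\star) = L_\infty = L(\hat P)$, and uniqueness forces $P^\star = \hat P$. Thus the whole sequence converges to $\hat P$.
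\end{proof}

The last paragraph is the compactness argument of \citet{cmw}, with a more direct tightness bound. The saving is in the two paragraphs before it, which replace their appeal to \citet{ct}. In place of a one-step divergence inequality and an approximation of $\hat P$, we obtain the bound $D \leq 1$ at \emph{every} point of $S$. Such a bound can be integrated against $\hat P$ directly, however singular $\hat P$ is with respect to $P_0$.

The same bound can be integrated against any probability measure on $S$. So, with no assumption on $\hat P$ at all, the proof shows that $(P_t)_{t \geq 1}$ is tight and that each of its weak limit points maximizes $L$ among the probability measures on $S$.

\section{A bound for the near-MLE}
\label{S:near}

The estimator that \citet{cmw} recommend, their \emph{near-MLE}, is $P_T$ for a finite $T$. Although it is not needed for the main theorem, we note that \eqref{eq:holder} also bounds the resulting loss in the log-likelihood $\ell = \log L$.

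\begin{prop}
\label{prop:rate}
Let $\hat P$ be a nonparametric MLE, and let $\eta, m > 0$ be such that
\[ P_0\{ z : k_i(z) \geq e^{-\eta} k_i(x) \text{ for all $i$} \} \geq m \]
for every $x$ in the support of $\hat P$. Then, for all $T \geq 1$,
\[ \ell(\hat P) - \ell(P_T) \leq n \Bigl\{ \eta + \frac{\log(1/m)}{T} \Bigr\}. \]
\end{prop}

\begin{proof}
Let $A = n^{-1} \sum_i k_i / g_{T,i}$. For $x$ in the support of $\hat P$, \eqref{eq:mass} and \eqref{eq:holder} give
\[ 1 \geq \int A^T \, dP_0 \geq m \{ e^{-\eta} A(x) \}^T. \]
So $\int A \, d\hat P \leq b$, where $b = e^\eta m^{-1/T}$. Applying \eqref{eq:amgm} with $a_i = b \, g_{T,i}$, and then \eqref{eq:product}, yields $L(\hat P) \leq b^n L(P_T)$.
\end{proof}

For example, suppose that $\X$ is an interval and $\hat P$ has finite support. Suppose also that, near each support point, the $\log k_i$ are Lipschitz and $P_0$ has a Lebesgue density bounded away from zero. Then $m$ can be taken proportional to $\eta$ for small $\eta$, and the choice $\eta = 1/T$ gives $\ell(\hat P) - \ell(P_T) = O(T^{-1} \log T)$. This is the order that \citet{gm} obtain by the divergence method for the continuous-time flow with a Gaussian kernel.

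\end{document}
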